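# Minimax Covariance Estimation with Sparse Eigenvectors and a Sparse Spectral Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kutateladze and Seregina [2021] consider $p\times p$ covariance matrices whose leading eigenvectors have $s$ nonzero entries and whose remaining spectral part has $m$ nonzero entries per row. They state a squared spectral-norm error of order $m^2s\log p/n$ and describe it as optimal. For Gaussian data and a fixed number of bounded, separated spikes, we prove that the minimax rate is $\min\{1,m\sqrt s\log p/n\}$ when $p$ is large, $m\ge5$, $m^2p^{\epsilon}\le s\le p^{1-\epsilon}$ and $n\le p^{1/\epsilon}$. For all large $s$ and $5\le m\le\sqrt s$, our bounds agree up to a factor $\log(np)$. The rate improves even on the $s\log p/n$ rate of sparse PCA. The gain arises because a spectral remainder annihilates the leading eigenvectors, and it is lost without this property. For fixed $m\ge5$, dense leading eigenvectors require about $\sqrt p$ observations, up to a logarithmic factor. If all eigenvalues are at least a small number $\gamma$, then $m\sqrt s$ is replaced by $\min\{m\sqrt s,m^2/\gamma^2\}$. The estimator attaining these rates is not computationally efficient.

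JEL Classification: C13, C38, C55

Keywords: Minimax lower bound, Sparse PCA, Principal orthogonal complement, Weak factors, Defensive forecasting

## 1 Introduction

A large covariance matrix is often estimated by extracting a few principal components and thresholding what is left. When the leading eigenvalues are bounded and the dimension $p$ is comparable to the sample size $n$, sample principal components are inconsistent. Kutateladze and Seregina [2021] respond with two sparsity assumptions. The leading eigenvectors are $s$-sparse, and the rest $\Sigma_e$ of the eigendecomposition has at most $m$ nonzero entries per row. Their Theorem 3 states a squared error of order $m^2s\log p/n$.

This paper determines how far that rate can be improved. One might expect the product $m^2s$ to become the sum $m^2+s$, because the two components taken separately have these minimax complexities. However, their model satisfies $\Sigma_eu=0$ for every leading eigenvector $u$. Each sparse row of $\Sigma_e$ therefore supplies a linear equation for $u$.

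We show that, for Gaussian data, a fixed number of spikes and $5\le m\le\sqrt s$, the correct complexity is $m\sqrt s$, up to a logarithm that we determine in polynomial regimes. This is the square root of $m^2s$. The lower bound comes from covariance matrices built out of graph Laplacians. The upper bound requires a new estimator, since PCA misses the rate even when it is told the support of $u$.

Both bounds extend to matrices whose eigenvalues are at least a small $\gamma$. If $\gamma$ is a positive constant, $s$ disappears from the upper bound altogether.

Section 2 reviews earlier work. Section 3 gives the model, the estimator and the upper bounds. Section 4 gives the least favorable design and the lower bound, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the Frobenius and entrywise norms, and $\langle A,B\rangle=\mathrm{tr}(A'B)$. For $\Omega\succeq0$, let $\|x\|_\Omega=(x'\Omega x)^{1/2}$. The $j$-th column of $A$ is $A_j$, the $j$-th coordinate vector is $e_j$, and $1_I$ is the indicator vector of $I$. Projectors are orthogonal. Positive constants $c,C,C_0,\dots$ depend only on the numbers $r,M$ fixed below.

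## 2 Background & Related Literature

### 2.1 Sparse Eigenvectors

Johnstone and Lu [2009] showed that sparsity can restore the consistency of PCA. For a fixed number of bounded spikes, the minimax squared error is of order $s\log(ep/s)/n$; see Birnbaum et al. [2013], Vu and Lei [2013] and Cai et al. [2015]. The upper bound of Vu and Lei [2013] permits a general remainder, and it is the best earlier eigenspace bound we know that covers the present model.

The known lower bounds of this order use matrices such as $I+\ell uu'$. The spectral remainder of that matrix is $I-uu'$, which has rows with $s$ nonzero entries. Those bounds therefore do not apply when $m\ll s$.

Recent work on sparse PCA for general covariances, such as Kumar et al. [2026] and Iakovidis and Pensia [2026], is concerned with efficient algorithms. Dumitriu et al. [2026] study a different doubly sparse model, in which a Wigner noise matrix is itself sparse.

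### 2.2 Sparse Remainders

Bickel and Levina [2008] estimate a sparse covariance matrix by thresholding, and Cai and Zhou [2012] prove that the resulting rate $m^2\log p/n$ is minimax. Fan et al. [2013] threshold the sample principal orthogonal complement when the spikes diverge. These procedures do not use the remainder to improve the eigenvectors.

We borrow several ideas. From Cai and Zhou [2012] we take the device of hiding many small entries at random positions inside an Assouad-type argument. Our upper bound uses the curvature inequality of Vu and Lei [2013] and an atomic norm in the sense of Chandrasekaran et al. [2012]. The atoms are constructed by defensive forecasting, a method due to Vovk et al. [2005]; see Farina and Perdomo [2026] for high-dimensional versions.

## 3 Model

We observe independent $X_1,\dots,X_n\sim\mathcal N_p(0,\Sigma)$. As in equations (3) and (4) of Kutateladze and Seregina [2021], split the eigendecomposition as

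$$\Sigma=\sum_{l\le r}\ell_lu_lu_l'+\sum_{l>r}\ell_lu_lu_l'=:\Sigma_s+\Sigma_e. \tag{1}$$

We abbreviate $A=\Sigma_e$ and $P=\sum_{l\le r}u_lu_l'$. Thus $A=\Sigma(I-P)$ and $AP=0$.

**Assumption 1** (Spectrum). *The numbers $r\ge1$ and $M\ge3$ are fixed. For some $\gamma\in[0,1]$,*

$$M\ge\ell_1\ge\dots\ge\ell_r\ge2,\qquad 1\ge\ell_{r+1}\ge\dots\ge\ell_p\ge\gamma .$$

*Remark.* The source paper puts no floor on the eigenvalues, which corresponds to $\gamma=0$.

**Assumption 2** (Double sparsity). *Each of $u_1,\dots,u_r$ has at most $s\le p$ nonzero entries. Each row of $A$ has at most $m\le p$ nonzero entries.*

*Remark.* It is essential that $\Sigma_e$ be the spectral remainder in (1). This is how the source paper defines it and uses it in the proof of its Theorem 2. Its example $\ell uu'+I$ and its simulation instead add a sparse matrix that does not annihilate the spikes. Over that larger class, Theorem 4 of Cai et al. [2015] gives the lower bound $c\min\{1,s\log(ep/s)/n\}$, so the gain proved here is unavailable.

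**Example.** Take any unit vector $u$ and any graph of maximal degree $m-1$ on its support. Sum the matrices $(u_je_i-u_ie_j)(u_je_i-u_ie_j)'$ over the edges, with small positive weights. The result is an admissible remainder for $u$. For constant $u$ it is a weighted graph Laplacian.

Let $\Theta$ be the compact set of matrices satisfying both assumptions. Define

$$\mathcal R_P=\inf_{\widehat P}\sup_{\Theta}\mathbb E\|\widehat P-P\|^2,\qquad \mathcal R_\Sigma=\inf_{\widehat\Sigma}\sup_{\Theta}\mathbb E\|\widehat\Sigma-\Sigma\|^2,\qquad \psi=\min\Big\{m\sqrt s,\ \frac{m^2}{\gamma^2}\Big\},$$

where $m^2/0=\infty$.

### 3.1 Estimator

The parameters $r,M,s,m,\gamma$ are taken as known. Split the sample into four parts. At the cost of constants, we describe the procedure as if each part had $n$ observations. Let $S_1,\dots,S_4$ be the sample covariances, and put

$$\tau=\sqrt{\log(np)/n},\qquad \theta=\sqrt m\,\tau .$$

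**Step 1 (Pilots).** Let $P^\circ$ maximize $\langle S_1,Q\rangle$ over rank-$r$ projectors $Q$ supported on at most $rs$ coordinates. From $S_1$ we also form a list $\mathcal L$ of symmetric matrices, one of which is close to $A$ in every column.

**Step 2 (Forecasts).** For each $B\in\mathcal L$, read the second part of the sample sequentially and produce positive definite matrices $K_{B,1},\dots,K_{B,n}$. Appendix A.2 constructs the list and these matrices. They are designed so that, for a suitable $B$, the vectors

$$x_{j,t}=(I-P^\circ)e_j-K_{B,t}^{-1}A_j \tag{2}$$

have small $\Sigma$-norm on average over $t$.

These vectors are useful for two reasons. First, since $Au=0$ for every leading eigenvector $u$,

$$(I-P^\circ)u=\sum_j(e_j'u)\,x_{j,t}\qquad\text{for every }t. \tag{3}$$

Second, each $x_{j,t}$ lies in a member of the known family $\mathcal D$ of subspaces

$$\mathrm{span}\big\{(I-P^\circ)e_j,\ K_{B,t}^{-1}e_i:i\in I\big\},\qquad B\in\mathcal L,\ \ t\le n,\ \ j\le p,\ \ |I|=m .$$

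**Step 3 (Constrained PCA).** For $\Omega\succeq0$, define the finite seminorm

$$\nu_\Omega(w)=\inf\Big\{\sum_i\|x_i\|_\Omega:\ w-\sum_ix_i\in\mathrm{range}(P^\circ),\ \text{each }x_i\text{ lies in a member of }\mathcal D\Big\}.$$

If $\psi=m\sqrt s$, set $\widehat P=\widehat V\widehat V'$, where $\widehat V\in\mathbb R^{p\times r}$ solves

$$\max_V\ \mathrm{tr}(V'S_3V)\quad\text{subject to}\quad V'V=I_r,\quad \max_{l\le r}\nu_{S_3}(V_l)\le2C_3\theta\sqrt s . \tag{4}$$

The constant $C_3$ is specified in the proof. If $\psi<m\sqrt s$, let $Q_B$ project onto $r$ bottom eigenvectors of $B$, and let $\widehat P$ maximize $\langle S_3,Q_B\rangle$ over $B\in\mathcal L$.

**Theorem 1** (Eigenspace recovery). *Under Assumptions 1 and 2, for all $n,p\ge2$,*

$$\sup_\Theta\mathbb E\|\widehat P-P\|_F^2\le C\min\Big\{1,\frac{\psi\log(np)}n\Big\}.$$

*Proof.* See Appendix A.2. □

**Step 4 (Remainder).** Put $\widehat\Sigma_s=\widehat PS_4\widehat P$. Minimize $\|S_4-\widehat\Sigma_s-B-Z\|_F$ over symmetric $B$ with at most $m$ nonzero entries per row and over $Z$ with $\|Z\|_{\max}\le C_0\tau$. Call the minimizing $B$ by the name $\widehat\Sigma_e$. The estimator $\widehat\Sigma$ is $\widehat\Sigma_s+\widehat\Sigma_e$ with its eigenvalues clipped to $[0,M]$.

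**Theorem 2** (Covariance). *Under the assumptions of Theorem 1,*

$$\sup_\Theta\mathbb E\|\widehat\Sigma-\Sigma\|^2\le C\min\Big\{1,\frac{(m^2+\psi)\log(np)}n\Big\}.$$

*Proof.* See Appendix A.3. □

When $m\le\sqrt s$ we have $m^2\le\psi$, so the two bounds coincide.

### 3.2 Factor Model framework

In a factor model $X=\Lambda f+e$ with $\mathrm{Cov}(e)=A$, the condition $AP=0$ says that $\Lambda'e=0$ almost surely. The portfolios that define the factors then carry no idiosyncratic risk. Constraints of this kind arise in asset pricing when a factor is itself a portfolio of the assets (Fama [1973], Malevergne and Sornette [2007]).

With $s=p$ and fixed $m$, Theorem 1 shows that this constraint makes weak factors with dense loadings estimable once $n\gg\sqrt p\log p$.

## 4 A least favorable design

We use the existence of expanders (Friedman [2008]). There is an absolute $c_0\in(0,1/2]$ such that every even $N\ge4$ admits a 3-regular graph on $N$ vertices whose Laplacian, divided by 12, is a matrix $H_N$ with

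$$c_0(I-11'/N)\preceq H_N\preceq I/2 .$$

Set $H_1=0$.

The design has parameters $k\in\mathbb N$, $b\in\{1,4,6,8,\dots\}$, $\omega\in(0,1/4]$ and $\delta\in(0,1/2]$, subject to

$$k\le m-4,\qquad bk\le s/16,\qquad b\le s\omega . \tag{5}$$

Let $q$ be the largest even integer with $N:=bkq\le s/4$, so that $N\ge s/8$. Put $G=kq/2$ and $Q=\lfloor4p/s\rfloor\ge4$.

Reserve a *core* of $N$ coordinates, divided into $bk$ cells of size $q$. The cells are indexed by *slots* $(i,h)\in[b]\times[k]$. Reserve also $G$ *groups*, each consisting of $Q$ *blocks* of $b$ coordinates. Together these use at most $3p/4$ coordinates.

A *configuration* makes two choices for each group $g$. It selects one *active* block $z_g\in[Q]$. For each slot $(i,h)$, it joins the $i$-th coordinate of that block by an edge to one *anchor* in cell $(i,h)$. No core coordinate may serve as an anchor more than $k$ times.

Writing edges as (block coordinate, anchor), define

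$$u=N^{-1/2}(1_{\rm core}+\delta1_{\rm active}),$$

$$\Sigma=2uu'+\Big(H_N\oplus\bigoplus_{\rm blocks}H_b\Big)+\omega\,\mathrm{diag}(1_{\rm inactive})+\frac\omega k\sum_{(i,j)\text{ edge}}(e_i-\delta e_j)(e_i-\delta e_j)' . \tag{6}$$

On the unused coordinates $\Sigma$ is diagonal, with $r-1$ distinct entries in $(5/2,3]$ and all other entries equal to 1.

The active blocks can reveal themselves in two ways: through their loadings, and through their edges. A small $\omega$ exposes the loadings, while a large $\omega$ exposes the edges. The theorem balances the two.

**Theorem 3** (Lower bound). *There is an absolute $\gamma_0>0$ such that the following holds for all $n\ge1$, $m\ge5$ and $\max\{256,4r\}\le s\le p$.*

*(a) If $m\le\sqrt s$ and $0\le\gamma\le\gamma_0$, then*

$$\mathcal R_\Sigma,\ \mathcal R_P\ \ge\ c\min\Big\{1,\frac{\psi\lambda}n\Big\},\qquad \lambda=\min\Big\{\log\frac{ep}s,\ \log\frac{es}{m^2}\Big\}.$$

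*(b) If $\gamma=0$, both risks are at least $c\min\{1,\sqrt s\log(ep/s)/n\}$.*

*Proof.* See Appendix A.4. □

Since $\lambda\ge1$, part (a) always matches Theorems 1 and 2 up to a factor $\log(np)$. In polynomial regimes the logarithms match too.

**Corollary 3.1.** *Fix $\epsilon>0$. Let $m\ge5$, $\gamma\le\gamma_0$, $\max\{256,4r\}\le s\le p^{1-\epsilon}$ and $n\le p^{1/\epsilon}$. Suppose either that $m^2p^\epsilon\le s$, or that $\gamma=0$ and $m$ is fixed. Then*

$$\mathcal R_\Sigma\asymp\mathcal R_P\asymp\min\Big\{1,\ \min\Big\{m\sqrt s,\frac{m^2}{\gamma^2}\Big\}\frac{\log p}n\Big\}.$$

*The constants depend on $r,M,\epsilon$ and, in the second case, on $m$.*

*Remark.* Knowing the support does not let PCA attain this rate. Take $r=1$ and $n\ge s\to\infty$ in (6), and normalize $u$. Let $\hat v$ be the top eigenvector of the sample covariance $S$ restricted to the support $T$ of $u$. Then $\|(I-uu')Su\|\le2\|S\|\,\|\hat v-u\|$ and $\|S\|=O_{\mathbb P}(1)$. Given the scores $u'X_t$, the vector $(I-uu')Su$ is centered Gaussian with covariance $(u'Su)A_{TT}/n$. Since $\mathrm{tr}\,A_{TT}\ge N/4$, we get $\|\hat v-u\|^2\ge cs/n$ with probability tending to one.

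## 5 Concluding Remarks

For Gaussian data with a fixed number of spikes, and in the range of Corollary 3.1 with $\gamma=0$, the complexity $m^2s$ can be reduced to $m\sqrt s$ and no further. Sparsity of the spectral remainder is thus information about the eigenvectors as well.

Our estimator searches over large families and solves fixed-point problems, and we do not know whether a polynomial-time method can attain the rate. We also leave open the exact logarithm outside Corollary 3.1, a growing number of spikes, and remainders that annihilate the spikes only approximately.

## Appendix

### A.1 Useful Lemmas

**Lemma 1** (Standard Gaussian bounds). *Let $S$ be the sample covariance of $n$ draws from $\mathcal N(0,\Sigma)$, and let $t>0$.*

*(a) If $V$ is a fixed subspace of dimension $d$ and $d+t\le n$, then with probability at least $1-2e^{-t}$,*

$$|x'(S-\Sigma)y|\le C\sqrt{(d+t)/n}\,\|x\|_\Sigma\|y\|_\Sigma\quad\text{for all }x,y\in V .$$

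*(b) If $T\subset\{w:\|w\|_\Sigma\le1\}$ is fixed and $g\sim\mathcal N(0,I)$, then with probability at least $1-e^{-t}$,*

$$\sup_{w\in T}\|w\|_S\le1+n^{-1/2}\Big(\mathbb E\sup_{w\in T}g'\Sigma^{1/2}w+\sqrt{2t}\Big).$$

Part (a) follows from Theorem 6.1 of Wainwright [2019]. Part (b) is the sharp Chevet inequality combined with Gaussian concentration; see Section 8.7 of Vershynin [2018].

**Lemma 2** (Curvature). *For $\Sigma\in\Theta$ and a rank-$r$ projector $Q$, put $D=\frac12\|Q-P\|_F^2$. Then $D\le\langle\Sigma,P-Q\rangle\le MD$ and $\langle A,Q\rangle\ge\gamma D$.*

*Proof.* We have $D=\langle P,I-Q\rangle=\langle I-P,Q\rangle$ and $\langle\Sigma,P-Q\rangle=\langle\Sigma_s,I-Q\rangle-\langle A,Q\rangle$. Now use $2P\preceq\Sigma_s\preceq MP$ and $\gamma(I-P)\preceq A\preceq I-P$. □

**Lemma 3** (Defensive forecasting). *Let $\mathcal C$ be a nonempty compact convex set of covariance matrices. For $\alpha\le J$, let $h_\alpha(\Gamma,X)$ and $\phi^\pm_\alpha(\Gamma,\Sigma)$ be continuous, with $\phi_\alpha^+$ concave in $\Sigma$. Suppose that for all $\Gamma,\Sigma\in\mathcal C$ and $X\sim\mathcal N(0,\Sigma)$,*

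$$\mathbb Ee^{h_\alpha(\Gamma,X)}\le1+\phi^+_\alpha(\Gamma,\Sigma),\qquad \mathbb Ee^{-h_\alpha(\Gamma,X)}\le1-\phi^-_\alpha(\Gamma,\Sigma).$$

*Then one can choose $\Gamma_t\in\mathcal C$ as a function of $X_1,\dots,X_{t-1}$ so that, for every true $\Sigma\in\mathcal C$, with probability at least $1-2/n$,*

$$\sum_{t\le n}\phi_\alpha^-(\Gamma_t,\Sigma)\le\sum_{t\le n}\phi_\alpha^+(\Gamma_t,\Gamma_t)+2\log(nJ)\quad\text{for all }\alpha .$$

*Proof.* Put $w_{\alpha,t}=\exp\sum_{i\le t}[h_\alpha(\Gamma_i,X_i)-\phi^+_\alpha(\Gamma_i,\Gamma_i)]$ and

$$f_t(\Gamma,\Sigma)=\sum_\alpha w_{\alpha,t-1}\Big[e^{-\phi^+_\alpha(\Gamma,\Gamma)}\big(1+\phi_\alpha^+(\Gamma,\Sigma)\big)-1\Big].$$

This function is continuous and concave in $\Sigma$, and $f_t(\Gamma,\Gamma)\le0$. Under exactly these conditions, the minimax inequality of Fan [1972] gives $\Gamma_t\in\mathcal C$ with $f_t(\Gamma_t,\Sigma)\le0$ for all $\Sigma\in\mathcal C$. Take the lexicographically smallest solution.

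Then $\sum_\alpha w_{\alpha,t}$ is a nonnegative supermartingale starting at $J$. The same holds for

$$\sum_\alpha\exp\sum_{i\le t}[\phi^-_\alpha(\Gamma_i,\Sigma)-h_\alpha(\Gamma_i,X_i)],$$

because $e^\phi(1-\phi)\le1$. By Markov's inequality, both are at most $nJ$ at time $n$ with probability at least $1-2/n$. Take logarithms of their $\alpha$-th terms and add. □

**Lemma 4** (Gaussian overlap). *Let $f,\tilde f,f_0$ be centered Gaussian densities with covariances $\Omega^{1/2}(I+\Delta)\Omega^{1/2}$, $\Omega^{1/2}(I+\tilde\Delta)\Omega^{1/2}$ and $\Omega\succ0$. If $\|\Delta\|,\|\tilde\Delta\|\le1/2$, then*

$$\int\frac{f\tilde f}{f_0}=\det(I-\Delta\tilde\Delta)^{-1/2}\le\exp(\|\Delta\|_F\|\tilde\Delta\|_F).$$

*Proof.* Gaussian integration gives the power $-1/2$ of the determinant of

$$(I+\Delta)\big[(I+\Delta)^{-1}+(I+\tilde\Delta)^{-1}-I\big](I+\tilde\Delta)=I-\Delta\tilde\Delta .$$

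For the inequality, expand the logarithm and use $|\mathrm{tr}(\Delta\tilde\Delta)^j|\le4^{1-j}\|\Delta\|_F\|\tilde\Delta\|_F$. □

### A.2 Proof of Theorem 1

Since $\psi\ge m$ and the loss is bounded, we may assume that $\theta$ is below a small constant. Otherwise any projector attains the bound. "With high probability" will mean with probability at least $1-C/n$. Exceptional events then add only $C/n$ to the risk. By Lemma 1(a), with high probability $\|S_i-\Sigma\|_{\max}\le C_0\tau$ for $i=1,4$.

#### The pilot projector

With high probability,

$$\|P^\circ-P\|_F\le C\tau\sqrt s . \tag{7}$$

This is trivial unless $s\tau^2$ is small. In that case Lemma 1(a) and a union bound show that all principal submatrices of $S_1-\Sigma$ of order at most $2rs$ have norm at most $C\tau\sqrt s$. Since $P^\circ-P$ has rank at most $2r$, Lemma 2 gives

$$\tfrac12\|P^\circ-P\|_F^2\le\langle S_1-\Sigma,P^\circ-P\rangle\le C\tau\sqrt s\,\|P^\circ-P\|_F .$$

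#### The list

Let $\tilde\Sigma=\tilde\Sigma_s+\tilde A$ minimize $\|\tilde\Sigma-S_1\|_{\max}$ over $\Theta$. Consider the symmetric matrices of rank at most $2r$ and norm at most $M$ that are supported on some set $H\times H$ with $|H|\le8rm$. Take a $\tau$-net of them in spectral norm, and let $\mathcal L$ be its translate by $\tilde A$. Discretizing eigenvalues and eigenvectors shows that we can have $\log|\mathcal L|\le Cm\log(np)=Cn\theta^2$.

We claim that, with high probability, some $B\in\mathcal L$ is *accurate*, meaning that

$$\max_j\|B_j-A_j\|\le C_1\theta,\qquad\|B-A\|\le C_1m\tau . \tag{8}$$

Write $D=A-\tilde A=F+Z$, where $F=\tilde\Sigma_s-\Sigma_s$ and $Z=\Sigma-\tilde\Sigma$. The matrix $D$ has at most $2m$ nonzero entries per row, $F$ has rank at most $2r$, and $\|Z\|_{\max}\le\eta:=2C_0\tau$. Let $H$ be the set of columns $j$ that contain an entry with $|D_{i(j),j}|>(2r+1)\eta$.

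Join distinct $j,j'\in H$ if $D_{i(j),j'}\ne0$ or $D_{i(j'),j}\ne0$. This graph has average degree at most $4m-2$. By Turán's theorem, it has an independent set of size at least $|H|/(4m)$.

An independent set of size $2r+1$ would give a diagonal submatrix $(D_{i(j),j'})$ whose singular values all exceed $(2r+1)\eta$. The corresponding submatrix of $Z$ has norm at most $(2r+1)\eta$. The corresponding submatrix of $F$ would then be invertible, which contradicts its rank. Hence $|H|\le8rm$.

Let $F^H$ equal $F$ on $H\times H$ and vanish elsewhere. By symmetry of $D$, all entries of $D-F^H$ are at most $(2r+1)\eta$ in absolute value. Each of its rows has at most $(8r+2)m$ nonzero entries. Replacing $F^H$ by its nearest net point proves (8).

#### The forecasts

Condition on the first part of the sample. For $B\in\mathcal L$, define

$$\mathcal C_B=\{\Gamma:\ 0\preceq\Gamma\preceq MI,\ \ B_jB_j'\preceq2\Gamma+2C_1^2\theta^2I\text{ for all }j\}.$$

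Discard $B$ if this set is empty. If $B$ is accurate then $\Sigma\in\mathcal C_B$, because $A_jA_j'\preceq A^2\preceq\Sigma$.

For each $j$, take a $\theta^3$-net of $\{a:\|a\|_0\le m,\ \|a-B_j\|\le C_1\theta\}$, chosen inside that set. There are at most $\exp(Cn\theta^2)$ pairs $(j,a)$. For each pair and each $\Gamma\in\mathcal C_B$, put

$$K=\Gamma+\theta^2I,\quad y=(I-P^\circ)e_j,\quad x=y-K^{-1}a,\quad d=\|x\|_K,\quad z=\frac x{d+\theta}.$$

The definition of $\mathcal C_B$ gives $aa'\preceq CK$, so $a'K^{-1}a\le C$ and $d\le C$. Therefore

$$\|z\|_\Gamma\le1,\qquad\theta\|z\|\le1,\qquad\theta\|x\|\le C . \tag{9}$$

We attach three tests to each pair $(j,a)$:

| $h$ | $\phi^+$ | $\phi^-$ |
|---|---|---|
| $c\theta^2(z'X)^2$ | $2c\theta^2z'\Sigma z$ | $\frac c2\theta^2z'\Sigma z$ |
| $-c\theta(z'X)(y'X)$ | $-c\theta z'\Sigma y+\theta^2z'\Sigma z$ | $-c\theta z'\Sigma y-\theta^2z'\Sigma z$ |
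| $c\theta\lvert x'X\rvert$ | $c\theta(x'\Sigma x)^{1/2}$ | $\frac c2\theta(x'\Sigma x)^{1/2}$ |

For small $c$ they satisfy the conditions of Lemma 3. Indeed, by (9), the three variables $h$ have the forms $\rho g_1^2$, $\rho g_1g_2$ and $\rho|g_1|$, where $g_1,g_2$ are possibly correlated standard normals and $|\rho|\le Cc$. The moment bounds follow from $e^{\pm h}\le1\pm h+h^2e^{|h|}$ and $\frac12<\mathbb E|g_1|<1$. Each $\phi^+$ is concave in $\Sigma$.

Apply Lemma 3 to the second part of the sample, and set $K_{B,t}=\Gamma_t+\theta^2I$. This completes the definition of the estimator.

Now fix an accurate $B$. Write $\mathrm{av}$ for the average over $t\le n$, and $x_t,z_t,d_t$ for the values at $\Gamma_t$. We have $\log(nJ)\le Cn\theta^2$. With high probability, for all pairs $(j,a)$, the three tests give in turn

$$\mathrm{av}\,\|z_t\|_\Sigma^2\le C,\qquad \mathrm{av}\,z_t'(\Gamma_t-\Sigma)y\le C\theta,\qquad \mathrm{av}\,\|x_t\|_\Sigma\le2\,\mathrm{av}\,d_t+C\theta . \tag{10}$$

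Choose $a$ within $\theta^3$ of $A_j$, and put $\varepsilon_j=\|(P-P^\circ)e_j\|$. Since $A=\Sigma(I-P)$,

$$Kx=(\Gamma-\Sigma)y+\theta^2y+\Sigma(P-P^\circ)e_j+(A_j-a).$$

Multiply by $z'$ and note that $z'Kx=d^2/(d+\theta)\ge d-\theta$. Using (9),

$$d\le z'(\Gamma-\Sigma)y+3\theta+\sqrt M\,\varepsilon_j\|z\|_\Sigma .$$

By (10), both $\mathrm{av}\,d_t$ and $\mathrm{av}\,\|x_t\|_\Sigma$ are at most $C(\theta+\varepsilon_j)$. Replacing $a$ by $A_j$ moves $x_t$ by at most $\theta$. So the vectors (2) satisfy $\mathrm{av}\,\|x_{j,t}\|_\Sigma\le C(\theta+\varepsilon_j)$ for every $j$.

Average (3) over $t$. The Cauchy–Schwarz inequality and (7) give, for $l\le r$,

$$\nu_\Sigma(u_l)\le C\big(\theta\|u_l\|_1+\|P-P^\circ\|_F\big)\le C_3\theta\sqrt s . \tag{11}$$

#### Constrained PCA

Condition on the first two parts of the sample. Put $E=S_3-\Sigma$ and $\nu=\nu_\Sigma$. Call a vector *basic* if it lies in a member of $\mathcal D$, in $\mathrm{range}(P^\circ)$ or in $\mathrm{range}(P)$. There are at most $\exp(Cn\theta^2)$ such subspaces, each of dimension at most $Cm$.

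Apply Lemma 1(a) to the sum of each pair of these subspaces. With high probability,

$$|x'Ey|\le C\theta\|x\|_\Sigma\|y\|_\Sigma\quad\text{for all basic }x,y . \tag{12}$$

In particular $\nu/2\le\nu_{S_3}\le2\nu$. By (11), $(u_1,\dots,u_r)$ is feasible in (4). Also, every column of $\widehat V$ has $\nu\le4C_3\theta\sqrt s$.

Every $w$ is a sum of basic vectors whose $\Sigma$-norms total at most $\|w\|_\Sigma+2\nu(w)$, up to an arbitrarily small excess. Hence

$$|x'Ew|\le C\theta\|x\|\big(\|w\|+\nu(w)\big)\quad\text{for }x\in\mathrm{range}(P). \tag{13}$$

We also need a quadratic bound. Let $T=\{w:\|w\|_\Sigma\le1,\ \nu(w)\le\kappa/\theta\}$. The expected supremum of $g'\Sigma^{1/2}x$ over basic $x$ with $\|x\|_\Sigma\le1$ is at most $C\theta\sqrt n$. The same decomposition of $w$ therefore gives

$$\mathbb E\sup_{w\in T}g'\Sigma^{1/2}w\le C\sqrt n\,(\theta+\kappa).$$

Take $\kappa$ to be a small constant. By Lemma 1(b) with $t=\log n$, with high probability $\|w\|^2_{S_3}\le1+1/(4M)$ on $T$. By homogeneity,

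$$w'Ew\le\tfrac14\|w\|^2+C\theta^2\nu(w)^2\quad\text{for all }w . \tag{14}$$

Let $W=(I-P)\widehat V$ and $\zeta^2=\|W\|_F^2=\frac12\|\widehat P-P\|_F^2$. By (11), each column of $W$ has $\nu\le C\theta\sqrt s$. Lemma 2 and the optimality of $\widehat V$ give

$$\zeta^2\le\langle E,\widehat P-P\rangle=\langle E,P\widehat PP-P\rangle+2\,\mathrm{tr}(\widehat V'PEW)+\mathrm{tr}(W'EW).$$

The matrix $P-P\widehat PP$ is positive semidefinite with trace $\zeta^2$. Applying (12), (13) and (14) to the three terms,

$$\zeta^2\le C\theta\zeta^2+C\theta(\zeta+\theta\sqrt s)+\tfrac14\zeta^2+C\theta^4s .$$

Thus $\zeta^2\le C(\theta^2\sqrt s+\theta^4s)$. Since also $\zeta^2\le r$, we conclude that

$$\zeta^2\le C\theta^2\sqrt s=C\,m\sqrt s\log(np)/n .$$

#### The case $\psi<m\sqrt s$

Here $\gamma>0$. For an accurate $B$, put $\xi=\|Q_B-P\|_F$. Since $\langle B,Q_B-P\rangle\le0$, Lemma 2 and (8) give

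$$\tfrac\gamma2\xi^2\le\langle A-B,Q_B-P\rangle\le Cm\tau\xi .$$

Hence $\xi\le Cm\tau/\gamma$. By Lemma 1(a) and a union bound, with high probability $|\langle E,Q-P\rangle|\le C\theta\|Q-P\|_F$ for every candidate projector $Q$. Lemma 2 and the optimality of $\widehat P$ now give

$$\tfrac12\|\widehat P-P\|_F^2\le\tfrac M2\xi^2+C\theta\big(\xi+\|\widehat P-P\|_F\big).$$

Therefore $\|\widehat P-P\|_F^2\le Cm^2\tau^2/\gamma^2$. □

### A.3 Proof of Theorem 2

Again we may assume that $\theta$ is small. We have $\Sigma_s=P\Sigma P$, and $\widehat P$ is independent of $S_4$. By Lemma 1(a), with high probability,

$$\rho:=\|\widehat\Sigma_s-\Sigma_s\|_F\le C\tau+2M\|\widehat P-P\|_F .$$

In Step 4, the pair $(A,S_4-\Sigma)$ is feasible and has objective value $\rho$. Hence $\widehat\Sigma_e-A=Z_1+Z_2$ with $\|Z_1\|_{\max}\le2C_0\tau$ and $\|Z_2\|_F\le2\rho$.

Restrict $Z_1$ and $Z_2$ to the support of $\widehat\Sigma_e-A$, which has at most $2m$ entries in each row and column. This gives $\|\widehat\Sigma_e-A\|\le4C_0m\tau+2\rho$.

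By Weyl's inequality, clipping at most doubles the error. It also makes the loss bounded. Theorem 1 completes the proof. □

### A.4 Proof of Theorem 3

#### Membership in $\Theta$

The vector $u$ has $3N/2\le s$ nonzero entries, and $\|u\|^2=1+\delta^2/2$. The matrix $\Sigma-2uu'$ in (6) is positive semidefinite and annihilates $u$. It has at most $k+4\le m$ nonzero entries per row, and its norm is at most $1/2+2\omega\le1$. So $u/\|u\|$ is an eigenvector with eigenvalue $2+\delta^2$.

It remains to bound the smallest eigenvalue. Let $\beta=N^{-1/2}1_{\rm core}$, and let $\Pi$ project onto the core vectors orthogonal to $\beta$. Split $x$ into its core, active and other parts $x_c,x_a,x_o$, and put $\varrho^2=k^{-1}\sum_{\rm edges}(x_i-\delta x_j)^2$. Then

$$x'\Sigma x\ge2(u'x)^2+c_0\|\Pi x\|^2+\omega\varrho^2+\omega\|x_o\|^2 .$$

Each active coordinate has exactly $k$ edges, and each core coordinate has at most $k$. Therefore

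$$\|x_a\|\le\varrho+\delta\|x_c\|,\qquad\|x_c\|\le\|\Pi x\|+|u'x|+\delta\|x_a\| .$$

Since $\delta\le1/2$, these inequalities imply

$$\Sigma\succeq c_1\omega I \tag{15}$$

for an absolute $c_1\in(0,1]$. Thus $\Sigma\in\Theta$ whenever $\omega\ge\gamma/c_1$. Set $\gamma_0=c_1/4$. The proof of (15) also applies if one group has no active block and no edges.

#### Reduction to one group

Put the uniform prior on configurations. Fix a group $g$ and condition on the choices of all other groups. Then $z_g$ is uniform on $[Q]$. The $bk$ anchors of group $g$ are independent of $z_g$ and of each other. Each is uniform on the coordinates of its cell that have been used fewer than $k$ times, and there are at least $q-G/k=q/2$ of these.

Let $\mathbb P_z$ be the law of the sample given $z_g=z$, averaged over the anchors of group $g$. Let $\Sigma_0$, $u_0$ and $\mathbb P_0$ correspond to leaving all blocks of group $g$ inactive. We will arrange that

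$$\mathbb E_0(d\mathbb P_z/d\mathbb P_0)^2\le\sqrt Q\quad\text{for every }z. \tag{16}$$

Given (16), two applications of the Cauchy–Schwarz inequality show that any estimator $\hat z_g$ satisfies

$$\frac1Q\sum_z\mathbb P_z(\hat z_g=z)\le Q^{-3/4}\sum_z\mathbb P_0(\hat z_g=z)^{1/2}\le Q^{-1/4}\le2^{-1/2}.$$

So any estimator misidentifies at least $(1-2^{-1/2})G$ active blocks in expectation.

Suppose two configurations have different active blocks in $h$ groups. The cosine between their vectors $u$ is $1-h\delta^2/(2G\|u\|^2)$. Hence

$$\|\Sigma-\tilde\Sigma\|^2\ge\|P-\tilde P\|^2\ge\frac{h\delta^2}{3G}.$$

The first inequality is the Davis–Kahan $\sin\Theta$ theorem with gap 1. Rounding an estimator of $P$ or $\Sigma$ to the nearest configuration at most doubles its error. Thus (16) implies

$$\mathcal R_P,\ \mathcal R_\Sigma\ge c\delta^2 . \tag{17}$$

#### The second moment

Let $\mathcal I$ be the block $z$ of group $g$. Summing over the edges of that group, put

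$$v=\delta N^{-1/2}1_{\mathcal I},\qquad W=-\frac{\omega\delta}k\sum e_ie_j',\qquad D=\frac{\omega\delta^2}k\sum e_je_j' .$$

Then

$$\Sigma-\Sigma_0=2(u_0v'+vu_0'+vv')+W+W'+D .$$

We have $W\beta=-\omega v$ and $\|D-\Pi D\Pi\|_F\le2\|D\beta\|\le2\omega\|v\|$.

Let $R=H_b+\omega I$, placed on $\mathcal I$. Since $\Sigma_0\succeq R+c_0\Pi$, the matrix $\Sigma_*=\Sigma_0-(R+c_0\Pi)/2$ satisfies $\Sigma_*\succeq\Sigma_0/2$. Define

$$F=2(u_0v'+vu_0'+vv')-\omega(v\beta'+\beta v')+D-\Pi D\Pi .$$

Consider independent centered Gaussian vectors $Y_1$ on all coordinates, $Y_2$ on $\mathcal I\cup{\rm core}$ and $Y_3$ on the core. Their covariances are

$$\Sigma_*+F,\qquad \tfrac12R+\tfrac{c_0}4I_{\rm core}+W+W',\qquad \tfrac{c_0}4I_{\rm core}+D .$$

The bounds below show that these are positive definite when $\delta$ is below a small absolute constant, which we assume.

The vector $Y_1+(I-\beta\beta')(Y_2+Y_3)$ has covariance $\Sigma$. If $F,W,D$ are set to zero, it has covariance $\Sigma_0$. By data processing, it suffices to prove (16) for $n$ copies of $(Y_1,Y_2,Y_3)$.

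Take two independent draws of the anchors, marking the second with a tilde. Let $Z_i$ count the slots $(i,\cdot)$ at which they agree, and let $Z=\sum_iZ_i$. We apply Lemma 4 to each component.

*First component.* We have $\|\Sigma_*^{-1/2}u_0\|\le1$ because $\Sigma_0\succeq2u_0u_0'$. By (15), $\|\Sigma_*^{-1}\|\le C/\omega$. By (5), $\|v\|^2/\omega\le8\delta^2b/(s\omega)\le8\delta^2$. Hence

$$\|\Sigma_*^{-1/2}F\Sigma_*^{-1/2}\|_F^2\le C\delta^2b/(s\omega)\le1/4 .$$

The overlap is at most $\exp(C\delta^2b/(s\omega))$.

*Second component.* The whitened perturbation has zero diagonal blocks and off-diagonal block $T=(8/c_0)^{1/2}R^{-1/2}W$. Distinct slots use disjoint cells, so

$$WW'=\frac{\omega^2\delta^2}kI_{\mathcal I},\qquad W\tilde W'=\Big(\frac{\omega\delta}k\Big)^2\mathrm{diag}(Z_i).$$

Thus $\|T\|^2\le C\delta^2\le1/4$ and $T\tilde T'\succeq0$. Moreover, $(R^{-1})_{ii}\le1/c_0+1/(b\omega)$. The overlap is

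$$\det(I-T\tilde T')^{-1}\le\exp\big(2\,\mathrm{tr}\,T\tilde T'\big)\le\exp\Big(C\frac{\omega^2\delta^2}{k^2}\Big(1+\frac1{b\omega}\Big)Z\Big).$$

*Third component.* The overlap is $\big(1-(4\omega\delta^2/(c_0k))^2\big)^{-Z/2}\le\exp(C\omega^2\delta^2Z/k^2)$.

Multiply the three overlaps, raise the product to the power $n$, and average over both draws. This gives

$$\mathbb E_0\Big(\frac{d\mathbb P_z}{d\mathbb P_0}\Big)^2\le\exp\Big(\frac{Cn\delta^2b}{s\omega}\Big)\,\mathbb Ee^{aZ},\qquad a=\frac{Cn\omega^2\delta^2}{k^2}\Big(1+\frac1{b\omega}\Big). \tag{18}$$

Here $Z$ is a sum of $bk$ independent Bernoulli variables, each with mean at most $2/q$. Note also that $\log Q\ge\log(ep/s)\ge1$.

#### Part (a)

Take

$$k=\min\{m-4,\lfloor\sqrt s/16\rfloor\},\qquad \omega=\max\{\gamma/c_1,\ (k^2/s)^{1/4}\},\qquad \delta^2=c_2\min\Big\{1,\frac{\lambda k^2}{n\omega^2}\Big\},$$

where $c_2$ is a small absolute constant. Then $m/32\le k\le m$ and $\omega\le1/4$. Let $b$ be the smallest even integer that is at least $1/\omega$, so that $4\le b\le2/\omega$. Condition (5) holds because $bk\le\sqrt s/2$ and $s\omega^2\ge\sqrt s$.

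Since $s\omega^4\ge k^2$, the first factor in (18) is at most $\exp(Cc_2\lambda)\le Q^{1/4}$.

For the second factor, put $\chi=\sqrt s/k\ge16$. Then $a\le Cc_2\log(e\chi^2)$, so $e^a-1\le\chi/256$ when $c_2$ is small. Also $bk/q=b^2k^2/N\le32/\chi$. Therefore

$$\mathbb Ee^{aZ}\le\exp\big(2bk(e^a-1)/q\big)\le e^{1/4}\le Q^{1/4}.$$

This proves (16). Finally, $k^2/\omega^2=\min\{k\sqrt s,\ c_1^2k^2/\gamma^2\}\ge c\psi$, so (17) gives the claim.

#### Part (b)

Take $b=k=1$, $\omega=s^{-1/2}$ and $\delta^2=c_2\min\{1,\sqrt s\log(ep/s)/n\}$. Condition (5) holds, and $Z\le1$. The right side of (18) is at most $\exp(Cn\delta^2/\sqrt s)\le\sqrt Q$ for small $c_2$. Again (17) gives the claim. □
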